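\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\lv}[1]{\langle#1\rangle}
\newcommand{\tO}{\tilde O}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\Distill}{\mathrm{Distill}}
\newcommand{\Next}{\mathrm{Next}}

\begin{document}
\title{A Time Hierarchy for Statistical Learning\\ of Computable Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner with less time is expected to need more samples.
Known results of this kind for polynomial-time PAC learners rest on unproved hardness assumptions.
Here we prove one with no assumption, and at every polynomial time scale.
There is a constant $\gamma>0$ such that, for all rationals $b>a\ge1$ and $0<s<\gamma$, a class of linear-size decision trees of VC-dimension one is learnable from constantly many samples in time $\tO(n^b)$, and from $O(n^s)$ samples in time $\tO(n^{1+s})$, but not from $o(n^s)$ samples in time $O(n^a)$.
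The lower bound covers all randomized, improper learning algorithms.
We then determine which curves of samples against time occur in this range: every non-increasing right-continuous function with values in $[0,\gamma]$ is the exact curve of some classifier.
A universal learner attains all these curves.
Unless $\PSPACE=\BPP$, the constant is $\gamma=1$.
\end{abstract}

\section{Introduction}

Imagine that the labels we wish to predict come out of a slow computation, such as a long simulation or search, and that we know the program.
If we can afford to run it, we need no training data.
If we can afford almost nothing, we can still collect labeled samples and memorize them.
One expects a range of options in between, with data gradually taking the place of computing time.
Does any law govern this exchange?
Can we even prove that a little less time ever forces a learner to use much more data?

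Soloveichik~\cite{sol} settled the extreme case.
He showed that all computable classifiers can be learned by an algorithm that chooses its own sample size.
He also showed that every such algorithm can be made to request arbitrarily many samples on one fixed target, although a bounded number is statistically sufficient.
His target simulates the learner on all labelings of a finite set, which takes time exponential in the number of samples.
He closed with two problems: to find a workable measure of the sample complexity of universal learners, and to bring running time into the theory.

We treat the two problems together.
For examples of length $n$, the \emph{tradeoff curve} $\sigma(a)$ of a learning problem is the exponent of the number of samples needed in time about $n^a$.
We first check that this measure is workable: for each time budget, one universal learner attains the curve of every problem.

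Our main result is a time hierarchy theorem for sample complexity.
There is, for instance, a class that can be learned from a constant number of samples in time $n^{100.01}$, but needs polynomially many in time $n^{100}$.
With the smaller budget no learner uses asymptotically fewer samples than one that simply memorizes.
From this we obtain a complete description of the tradeoff curves below a fixed height.
They obey no law other than the two built into their definition, monotonicity and right-continuity.

Simulating the learner cannot give these bounds, since in polynomial time it defeats only logarithmically many samples.
Instead we suppose that a fast learner gets by with few samples, and let it teach itself.
Trained on the outputs of a slow program, it yields a faster program.
We spend the time saved on one step of a harder computation, and train again.
Each round lengthens the program by little more than its training labels, so polynomially many rounds are possible.
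They decide $\PSPACE$ in probabilistic polynomial time.
But if $\PSPACE=\BPP$, then a short polynomial-time program computes a function that has no short fast program, and constantly many further rounds of training produce one.

\section{Relation to Previous Work}

Learners that choose their own sample size go back to Linial, Mansour and Rivest~\cite{lmr}.
Since~\cite{sol}, computable PAC learning has been studied extensively~\cite{agarwal,sterkenburg,dellerose}, without bounds on running time.
Our universal learner is an easy adaptation of Levin's search~\cite{levin}, as applied to learning by Goldreich and Ron~\cite{gr} and in~\cite{sol}.

Blumer et al.~\cite{behw} asked whether samples can be traded for computation.
Tradeoffs have been proved under cryptographic assumptions~\cite{dgr,servedio,sst} and under the hardness of refuting random formulas~\cite{dls}.
The closest result is that of Blanc, Koch, Strassle and Tan~\cite{bkst}.
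Assuming that $\mathsf{NP}$ requires exponential time, they construct classes of VC-dimension one whose efficient sample complexity is any given polynomial.
We borrow the form of their concepts, in which a fixed prefix is followed by an index into a table.
Those results apply to all polynomial running times at once, and their sample-efficient learners take superpolynomial time.
In our result both learners run in polynomial time, their exponents are arbitrarily close, and nothing is assumed.

Our tools come from complexity theory.
Learning a self-reducible function level by level is due to Impagliazzo and Wigderson~\cite{iw} and, for $\PSPACE$, to Trevisan and Vadhan~\cite{tv}.
It has been used to turn learners into circuit lower bounds~\cite{fk,kko}.
A case distinction on the hardness of a complete problem underlies the hierarchy theorems for probabilistic time with advice~\cite{barak,fs04}, and the unconditional pseudorandom generator of Lu, Oliveira and Santhanam~\cite{los}.
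The part of our theorem that allows a large gap between the two running times is close in method to~\cite{los}.
Moving advice into the input in order to repeat a speedup appears in Fortnow and Santhanam~\cite{fs16}.
We also use the designs of Nisan and Wigderson~\cite{nw}.
Related notions of hardness include hardness given leaked information about the answer~\cite{lp}, and hardness of learning small circuits from equivalence queries~\cite{ckko}.
What is new here is a sharp polynomial sample bound across an arbitrarily small gap in the time exponent, and the resulting description of tradeoff curves.

\section{Definitions}

Algorithms run on probabilistic random-access machines with logarithmic cost.
A \emph{program} is a binary string interpreted by a fixed universal machine, with the usual properties.
A program may consist of a fixed algorithm and a constant number of data strings, to which it has random access.
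Its length is then that of the data plus a logarithmic term.
It may refer to its own code, and it may run another program under a clock with polylogarithmic overhead.
The notation $\tO$ hides polylogarithmic factors, and $\log$ is to base two.

A program \emph{computes $f$ in time $t$}, where $f$ has a finite domain, if on every $x$ in that domain it outputs $f(x)$ within $t$ steps with probability at least $2/3$.
We always run such a program under its clock.
Taking the most frequent answer in $O(\log(1/\nu))$ runs reduces the error probability to $\nu$.

A \emph{concept class} $C$ is a sequence of sets $C_n$ of functions $\{0,1\}^n\to\{0,1\}$.
A single \emph{classifier} $c:\{0,1\}^*\to\{0,1\}$ is regarded as a class with one concept at each length.
A \emph{learner} is an algorithm that receives $n,\eps,\delta$ and may request samples $(x,c(x))$, at a cost of $n$ steps each.
The points $x$ are drawn independently from an unknown distribution $D$ on $\{0,1\}^n$.
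The learner decides when to stop, and outputs an arbitrary deterministic program $h$ as its hypothesis.

\begin{definition}
A learner \emph{learns $C$ in time $t(n)$ from $m(n)$ samples} if for all rational $\eps,\delta\in(0,1)$ there is a constant $K$ such that, for every $n$, every $c\in C_n$ and every $D$, with probability at least $1-\delta$:
\begin{itemize}
\item it halts within $Kt(n)$ steps, having requested at most $Km(n)$ samples;
\item $\Pr_{x\sim D}[\,h \text{ does not output } c(x) \text{ within } Kt(n) \text{ steps}\,]\le\eps$.
\end{itemize}
\end{definition}

The hypothesis must be timed, since otherwise the learner could hand all its work to the hypothesis.

\begin{definition}
The \emph{tradeoff curve} of $C$ is the function on real $a\ge2$ given by
\[
\sigma_C(a)=\inf\{s\ge0:\ \text{for all $b>a$, $C$ is learnable in time $n^b$ from $n^s$ samples}\},
\]
with $\inf\emptyset=\infty$.
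\end{definition}

Equivalently, $\sigma_C(a)$ is the supremum over $b>a$ of the best sample exponent in time $n^b$.
Hence every tradeoff curve is non-increasing and right-continuous.

\section{Results}

We begin by showing that universality costs nothing under this measure.

\begin{theorem}\label{thm:universal}
For every rational $b>2$ there is a learner $U_b$ with the following property.
For every class $C$, every $a\in[2,b)$ and every $s>\sigma_C(a)$, it learns $C$ in time $n^b$ from $n^s$ samples.
\end{theorem}

\begin{proof}
Let $\tau=\lceil n^b/2^{\lceil\sqrt{\log n}\rceil}\rceil$.
In phase $j=1,2,\dots$, run each of the first $j$ programs as a learner $j$ times, on fresh samples, with accuracy $\eps/4$ and failure probability $1/2$.
Cut off any run that exceeds $\tau$ steps or $2^j$ samples.
Each hypothesis produced, clocked at $\tau$ steps, is a candidate.
The lookup table of $2^j$ fresh samples is one more candidate.
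Test the candidates on $O(\eps^{-1}\log(2j/\delta))$ fresh samples, and output one whose empirical error is at most $\eps/2$, if there is one.
By the Chernoff and union bounds, with probability at least $1-\delta/2$, in all phases every candidate of error above $\eps$ fails the test and every candidate of error at most $\eps/4$ passes it.

Some learner $A$ learns $C$ in time $n^{a'}$ from $n^{s'}$ samples, where $a<a'<b$ and $0\le s'<s$.
Since a sample costs $n$ steps, we may assume $s'\le a'-1$.
For large $n$ there is a phase $j=s'\log n+O(1)$ in which each run of $A$ gives a candidate of error at most $\eps/4$ with probability at least $1/2$, and in which $2^{-j}\le\delta/2$.
Up to this phase we use $\tO(n^{s'})$ samples and $\tO(\tau+n^{1+s'})$ steps.
For each of the finitely many remaining $n$, the lookup table is accurate with probability $1-\delta/2$ in a phase that depends only on $n,\eps,\delta$.
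\end{proof}

We now ask which curves occur.
The classes we need consist of tables in which every entry carries the program that fills in the table.

Let $\lv{p,d,t,i}$ be the $n$-bit string that holds a program $p$ and integers $d,t,i$ in four fields of $\lfloor n/4\rfloor$ bits, followed by zeros.
The program is padded with $10\cdots0$.
Suppose that $|p|\le n/5$ and that $p$ computes a function $y:\{0,\dots,d-1\}\to\{0,1\}$ in time $t$.
The associated \emph{table} is the concept that gives the label $y(i)$ to the \emph{entry} $\lv{p,d,t,i}$ for each $i<d$, and the label $0$ to every other string.

For rationals $b>1$ and $s>0$, let $C^{b,s}_n$ consist of all tables in which $t=\lceil n^b\rceil$ and $d$ is the least power of two with $d\ge n^s$.
It is empty for the finitely many $n$ at which the fields are too short.
Every table is a decision tree of size $O(n+d)$.
Different tables have disjoint sets of entries, so the VC-dimension is at most one.

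We say that a learner \emph{passes} a table within $\tau$ steps if the following holds when it is run with $\eps=\delta=1/1000$ on the uniform distribution over the $d$ entries.
With probability at least $1-\delta$ it halts within $\tau$ steps, requests at most $d/1000$ samples, and outputs a hypothesis that has error at most $\eps$ when clocked at $\tau$ steps.

\begin{theorem}\label{thm:hierarchy}
There is a constant $\kappa\ge1$, equal to $1$ if $\PSPACE\ne\BPP$, such that the following hold for all rationals $b>a\ge1$ and $s>0$.
\begin{enumerate}
\item[(i)] $C^{b,s}$ is learnable in time $\tO(n^b)$ from $\lceil\ln(2/\delta)/\eps\rceil$ samples.
\item[(ii)] $C^{b,s}$ is learnable in time $\tO(n^{1+s})$ from $n^s$ samples.
\item[(iii)] Suppose that $s<1/\kappa$ or $b>\kappa(a+s)$. Then for every learner there are infinitely many $n$ at which it does not pass some table of $C^{b,s}_n$ within $n^a$ steps.
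\end{enumerate}
\end{theorem}

Both conditions in (iii) survive a small increase of $a$, which absorbs constant factors.
Under either of them, therefore, $C^{b,s}$ is not learnable in time $n^a$ from $o(n^s)$ samples.
The first condition allows $a$ and $b$ to be arbitrarily close.
The second allows any polynomial number of samples.
With $s=a$ it gives a class that is learnable from constantly many samples in polynomial time, but is not learnable in time $n^a$ from any number of samples.

The proof takes five lemmas.
The first two are standard facts about polynomials.
For an integer $k\ge1$, let $F_k$ be the field with $2^e$ elements, where $4k\le2^e<8k$.
We identify it with $\{0,1\}^e$ using the first irreducible polynomial of degree $e$.
A \emph{$k$-polynomial} is a function $f:F_k^k\to F_k$ of total degree at most $k$.
Its \emph{Boolean form} is the function
\[
g(u,r)=f(u)\cdot r,\qquad u\in F_k^k,\quad r\in\{0,1\}^e,
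\]
where the dot is the inner product modulo two.
It has $\ell=(k+1)e$ input bits.

\begin{lemma}[Self-correction; see~\cite{gs}]\label{lem:correct}
Let $g$ be the Boolean form of a $k$-polynomial $f$.
Let $H$ be a probabilistic procedure with $\Pr[H(x)\ne g(x)]\le1/100$, over uniform $x$ and the coins of $H$.
A fixed algorithm, using $\mathrm{poly}(k)$ steps and calls to $H$, outputs $f(u)$ with probability at least $2/3$ on every input $u$.
\end{lemma}

\begin{proof}
Call $v\in F_k^k$ good if $H(v,r)$ errs with probability at most $1/5$ for uniform $r$.
At most $1/20$ of the points are not good.
Let $r'$ be $r$ with its $j$th bit flipped.
At a good point, $H(v,r)\oplus H(v,r')$ is the $j$th bit of $f(v)$ with probability at least $3/5$.
Repetition therefore recovers $f(v)$ with probability at least $0.99$.

Choose a uniform $u'\in F_k^k$ and apply this procedure at $u+\lambda u'$ for every $\lambda\ne0$.
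Each of these points is uniform, so each value is wrong with probability at most $0.06$.
With probability at least $0.82$, fewer than a third of the values are wrong.
There are at least $3k$ values, so the Berlekamp--Welch algorithm then recovers the polynomial $\lambda\mapsto f(u+\lambda u')$, whose degree is at most $k$.
Output its value at $0$.
\end{proof}

\begin{lemma}[Arithmetization~\cite{shamir,shen,tv}]\label{lem:qbf}
Let $\Phi$ be a quantified Boolean formula of length $N$ with a 3-CNF matrix, and let $k=3N^2$.
There are $k$-polynomials $f_0,\dots,f_R$, with $R\le k$, such that $f_R(0)$ is the truth value of $\Phi$.
Given $\Phi$, one can evaluate $f_0$ in time $\mathrm{poly}(k)$, and $f_{j+1}$ in time $\mathrm{poly}(k)$ from two values of $f_j$.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_v$ be the variables, with $u_v$ quantified innermost.
Let $f_0$ be the usual arithmetization of the matrix, which has degree at most $N$.
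For $i=v,\dots,1$ perform the following operations, recording each result as the next polynomial.
First, for each $j\le i$, replace the current $f$ by $(1-u_j)f|_{u_j=0}+u_jf|_{u_j=1}$.
Then replace it by $f|_{u_i=0}\,f|_{u_i=1}$ if $u_i$ is universal, and by $1-(1-f|_{u_i=0})(1-f|_{u_i=1})$ if it is existential.
The first operations preserve the values at Boolean points and leave a multilinear polynomial, and the last evaluates the quantifier.
All degrees are at most $3N$, and there are at most $2N^2$ operations.
\end{proof}

The next lemma shows that a counterexample to (iii) could be used to speed up programs.
We will refer to the following assumption on $a,b,s$:
\begin{quote}
$(*)$\quad Some learner $A$ passes every table of $C^{b,s}_n$ within $n^a$ steps, for all large $n$.
\end{quote}
The essential point is that the length of the program grows only additively.

\begin{lemma}[Distillation]\label{lem:distill}
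Assume $(*)$ and let $\theta\in(0,1/2)$ be rational.
There are a constant $\eta>0$ and a probabilistic procedure $\Distill$ such that the following holds for all large $n$ and all $k\le n^\eta$.
The procedure receives $n$, $k$, a program $p$ with $|p|\le n/10$, and an oracle for a $k$-polynomial $f$.
It makes at most $n^{s+\theta}$ oracle calls, takes at most $n^{1+s+\theta}$ other steps, and outputs a program $q$ with
\[
|q|\le|p|+n^{s+\theta}.
\]
If $p$ computes $f$ in time $n^{b-\theta}$, then with probability at least $1-1/n$ the program $q$ computes $f$ in time $n^{a+\theta}$.
\end{lemma}

\begin{proof}
Let $d,t$ be the parameters of $C^{b,s}_n$, and let $g$ be the Boolean form of $f$, on $\ell$ bits.
Let $Q$ be the least power of two with $Q\ge n^{\theta/4}$, and let $\Delta=\lceil4s/\theta\rceil+1$.
Then $\Delta$ is a constant and $Q^\Delta\ge d$ for large $n$.
For small $\eta$ we also have $\ell\le Q$.

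\emph{Tables made from $g$.}
Read the base-$Q$ digits of an index $i<d$ as the coefficients of a polynomial $\pi_i$ of degree less than $\Delta$ over the field with $Q$ elements.
A \emph{seed} $w$ is an $\ell\times Q$ binary matrix.
Its rows are indexed by the first $\ell$ elements of this field and its columns by all the elements.
Let $S_i$ be the set of cells $(\alpha,\pi_i(\alpha))$, one in each row, and let $w[i]\in\{0,1\}^\ell$ be their contents.
For $j\ne i$ we have $|S_i\cap S_j|<\Delta$.

Let $p_w$ be the program with data $p,w,n,k$ that, on input $i$, parses $w[i]$ as $(u,r)$, runs $p$ on $u$, and outputs the inner product of the answer with $r$.
Its length is at most $n/10+Q^2+O(\log n)\le n/5$.
If $p$ computes $f$ in time $n^{b-\theta}$, then $p_w$ computes $i\mapsto g(w[i])$ in time $\tO(n^{b-\theta}+n)\le t$.
Thus every seed gives a table in $C^{b,s}_n$.

\emph{Predicting one entry.}
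Define an experiment $E(w,i)$ as follows.
Run $A$ with $\eps=\delta=1/1000$ on samples $(\lv{p_w,d,t,j},g(w[j]))$ with independent uniform $j<d$.
Output the value of its hypothesis on $\lv{p_w,d,t,i}$.
Abort with output $0$ if $A$ or its hypothesis exceeds $n^a$ steps, if $A$ requests more than $d/1000$ samples, or if the index $i$ is drawn.

Fix $w$ and let $i$ be uniform.
Compare the experiment with an uninterrupted run of $A$, which is independent of $i$.
The guarantee of $A$ fails with probability at most $1/1000$.
When it holds, the hypothesis errs at $i$ with probability at most $1/1000$, and $i$ is among the drawn indices with probability at most $1/1000$.
Hence
\begin{equation}\label{eq:predict}
\Pr[E(w,i)\ne g(w[i])]\le3/1000.
\end{equation}

\emph{Storing the labels.}
A \emph{record} consists of a uniform index $i$, uniform values for the cells outside $S_i$, and a list of labels.
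For every $j\ne i$, the list gives $g(w[j])$ under each of the fewer than $2^\Delta$ settings of the cells in $S_i\cap S_j$.
A record has $O(d+Q^2)$ bits and takes $O(d)$ oracle calls to prepare.
Given a record and $x\in\{0,1\}^\ell$, we can complete the seed by setting $w[i]=x$ and carry out $E(w,i)$, reading every label we need from the list.
This is a prediction of $g(x)$.

If the record is random and $x$ is uniform, then $(w,i)$ is uniform.
By~(\ref{eq:predict}), the error probability of a record on uniform $x$ has expectation at most $3/1000$.
The procedure $\Distill$ prepares $L$ independent records, where $L$ is the least power of two with $L\ge\log^2n$.
Let $H(x)$ choose one of them uniformly and make the prediction.
By Hoeffding's inequality, the error of $H$ exceeds $1/100$ with probability at most $e^{-\Omega(L)}\le1/n$.

The output $q$ is the algorithm of Lemma~\ref{lem:correct} applied to $H$, with data $p,n,k$ and the records.
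It uses $p$ only as text to be copied into the examples shown to $A$.
Since $A$ pays $n$ steps for each sample, a call to $H$ takes $n^a\,\mathrm{poly}(k,\log n)$ steps.
Thus $q$ runs in time $n^{a+\theta}$ if $\eta$ is small.
The records have total length $\tO(n^s+n^{\theta/2})$, which gives the bound on $|q|$.
Preparing them takes $\tO(n^s)$ oracle calls, each with $\mathrm{poly}(k,\log n)$ additional steps, and the remaining work takes $\tO(n+n^s)$ steps.
\end{proof}

We now alternate distillation with the steps of Lemma~\ref{lem:qbf}.

\begin{lemma}\label{lem:collapse}
Assume $(*)$. If $s<1$ or $b>a+s$, then $\PSPACE=\BPP$.
\end{lemma}

\begin{proof}
Choose a rational $\theta\in(0,1/2)$ with $3\theta<\min(b-a,1-s)$ in the first case, and with $a+s+5\theta<b$ in the second.
Take a rational $\eta\le\theta$ as in Lemma~\ref{lem:distill}, so small that the fixed polynomials in $k$ and $\log n$ arising below are at most $n^\theta$.
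Given a sufficiently long formula $\Phi$, take $k$ and $f_0,\dots,f_R$ from Lemma~\ref{lem:qbf} and put $n=\lceil k^{1/\eta}\rceil$.
Then $R\le n^\theta$.
It suffices to compute $f_R(0)$ with bounded error in time $\mathrm{poly}(n)$.

A program $z_0$ of length at most $n^\theta$ computes $f_0$ in time $n^\theta$.
For a program $q$, let $\Next_j(q)$ be the program that evaluates $f_{j+1}$ from two values of $f_j$, taking each to be the most frequent answer in a constant number of runs of $q$ clocked at $n^{a+\theta}$.
It has length at most $|q|+n^\theta$ and runs in time $n^{a+2\theta}$.
It computes $f_{j+1}$ whenever $q$ computes $f_j$ in time $n^{a+\theta}$.
Write $\Distill(p;z)$ for the distillation of $p$ in which each oracle call is given the most frequent answer in $\lceil\log^2n\rceil$ runs of the program $z$.
If $z$ computes the polynomial in question, all these answers are correct with probability at least $1-1/n$.

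\emph{The case $s<1$.}
For $j=0,\dots,R-1$ construct
\[
z_{j+1}=\Next_j(\Distill(z_j;z_j)).
\]
Every $z_j$ runs in time $n^{a+2\theta}\le n^{b-\theta}$ and has length at most
\[
n^\theta+R\,(n^{s+\theta}+n^\theta)\le3n^{s+2\theta}\le n/10.
\]
So Lemma~\ref{lem:distill} applies in every round: if $z_j$ computes $f_j$, then $z_{j+1}$ computes $f_{j+1}$ with probability at least $1-2/n$.
The construction takes polynomial time, and with probability at least $1-2R/n=1-o(1)$ the program $z_R$ computes $f_R$.
Repeated runs of $z_R$ on $0$ decide $\Phi$.

\emph{The case $b>a+s$.}
Here the records may be too long to fit in an example, but there is time to regenerate them.
Define programs $p_0,\dots,p_R$, all with the same algorithm, where $p_j$ has data $\Phi,n,j$.
Each has length at most $n/10$ and can write down all the others.
On input $u$, the program $p_j$ starts from $z_0$ and constructs
\[
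z_{i+1}=\Next_i(\Distill(p_i;z_i)),\qquad i=0,\dots,j-1.
\]
It then outputs the most frequent answer in $\lceil\log^2n\rceil$ runs of $z_j$ on $u$.
There are at most $n^\theta$ rounds, each of $\tO(n^{s+\theta}n^{a+2\theta})$ steps.
So $p_j$ runs in time $\tO(n^{a+s+4\theta})\le n^{b-\theta}$.

We claim, by induction on $j$, that $p_j$ computes $f_j$ in this time.
Suppose this holds for all $i<j$.
Then Lemma~\ref{lem:distill} applies to each $p_i$ that is distilled during a run of $p_j$.
If $z_i$ computes $f_i$, then $z_{i+1}$ computes $f_{i+1}$ with probability at least $1-2/n$.
Hence $p_j$ outputs $f_j(u)$ with probability $1-o(1)$, proving the claim.
Running $p_R$ on $0$ decides $\Phi$.
\end{proof}

To remove the assumption $\PSPACE\ne\BPP$, we use the collapse itself to construct a function that cannot be sped up.

\begin{lemma}\label{lem:hard}
If $\PSPACE=\BPP$, there is an integer $\kappa\ge1$ with the following property.
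For every large integer $T$ and $k=\lceil\log(T+1)\rceil$, some $k$-polynomial is computed in time $T^\kappa$ by a program of length $O(\log T)$, but is not computed in time $T$ by any program of length at most $T$.
\end{lemma}

\begin{proof}
There are $2^{2^k}\ge2^{T+1}$ multilinear polynomials in $k$ variables with coefficients in $\{0,1\}$, and they define different functions on $F_k^k$.
There are fewer than $2^{T+1}$ programs of length at most $T$, and each computes at most one of these functions in time $T$.
Let $f$ be the lexicographically first polynomial that is missed.
Its coefficients can be found in space $\mathrm{poly}(T)$ by enumerating programs, inputs and sequences of coins.
Since $\PSPACE=\BPP$, a fixed algorithm given $T$ finds all $2^k=O(T)$ coefficients with probability at least $2/3$ in time $\mathrm{poly}(T)$.
It can then evaluate $f$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:hierarchy}:}
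(i) Draw $\lceil\ln(2/\delta)/\eps\rceil$ samples, and output the zero function if none is positive.
If the positive points have mass above $\eps$, this happens with probability at most $\delta/2$.
Otherwise a positive sample reveals $p,d,t$.
Output the hypothesis that labels each entry by the majority of $O(\log(2/(\eps\delta)))$ runs of $p$, and labels all other strings $0$.
The learner chooses the coins for these runs and stores them in the hypothesis.
The expected error is at most $\eps\delta/2$, so the error exceeds $\eps$ with probability at most $\delta/2$.

(ii) Draw $m=\lceil(d+\ln(2/\delta))/\eps\rceil$ samples, and label with $1$ exactly the positive samples seen.
This hypothesis is consistent with the samples, and it is one of the $2^d$ subsets of the entries.
Its error exceeds $\eps$ with probability at most $2^de^{-\eps m}\le\delta/2$.

(iii) We must refute $(*)$.
If $\PSPACE\ne\BPP$, put $\kappa=1$ and apply Lemma~\ref{lem:collapse}.
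Otherwise take $\kappa$ from Lemma~\ref{lem:hard}, noting that it does not depend on $a,b,s$.
Assume $(*)$ and let $n$ be large.
In both cases below $k=O(\log n)$, so the requirement $k\le n^\eta$ of Lemma~\ref{lem:distill} is met.
We need only the existence of the program $q$ in that lemma.

Suppose $b>\kappa(a+s)$.
Choose a rational $\theta>0$ with $\theta<\min(s,1/2)$ and $\kappa(a+s)\le b-\theta$.
Take $f$ from Lemma~\ref{lem:hard} with $T=\lfloor n^{a+s}\rfloor$.
Its short program runs in time $T^\kappa\le n^{b-\theta}$.
One distillation gives a program for $f$ of length $O(\log n)+n^{s+\theta}\le T$ and time $n^{a+\theta}\le T$, a contradiction.

Suppose $s<1/\kappa$.
Choose a rational $\theta\in(0,1/2)$ with $\kappa(s+\theta)<1$ and $2\theta<b-a$.
Put $\rho=(a+\theta)/(b-\theta)<1$, and fix an integer $r$ with $\kappa\rho^r<1$.
Define lengths
\[
n_0=n^\kappa,\qquad n_{j+1}=\max(n,\lceil n_j^\rho\rceil).
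\]
They lie between $n$ and $n^\kappa$, and $n_r=n$ for large $n$.
Take $f$ from Lemma~\ref{lem:hard} with $T=\lfloor n^{b-\theta}\rfloor$.
Its short program $p_0$ computes $f$ in time $T^\kappa\le n_0^{b-\theta}$.
For $j<r$, apply Lemma~\ref{lem:distill} to $p_j$ at length $n_j$.
This gives a program $p_{j+1}$ that computes $f$ in time
\[
n_j^{a+\theta}=(n_j^\rho)^{b-\theta}\le n_{j+1}^{b-\theta}.
\]
The length requirement holds at every step, because
\[
|p_j|\le O(\log n)+r\,n^{\kappa(s+\theta)}\le n/10\le n_j/10.
\]
Thus $p_r$ computes $f$ in time $T$ and has length at most $n/10\le T$, again a contradiction.
\qed

\vspace{0.1in}
Theorem~\ref{thm:hierarchy} provides a vertical drop in sample complexity at any rational time exponent.
By placing different drops at different input lengths we can draw any curve.
One classifier is enough, so that statistically no samples would be needed at all.
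The constant $\gamma$ of the abstract is $1/\kappa$.

\begin{theorem}\label{thm:shape}
A function $\sigma:[2,\infty)\to[0,1/\kappa]$ is the tradeoff curve of some classifier $c$ if and only if it is non-increasing and right-continuous.
The classifier can be chosen to have decision trees of size $O(n)$.
It can also be chosen computable if the rational pairs $(b,s)$ with $b>2$ and $0<s<\sigma(b)$ are recursively enumerable.
\end{theorem}

\begin{proof}
Necessity was noted after the definition of the curve.
For sufficiency, if $\sigma$ is identically zero take $c=0$.
Otherwise list all tuples $(a,b,s,A)$, each infinitely often, where $A$ is a learner and $a,b,s$ are rationals with $2\le a<b$ and $0<s<\sigma(b)$.
Every such $s$ is less than $1/\kappa$.
For the $j$th tuple, Theorem~\ref{thm:hierarchy}(iii) gives a length $n_j>n_{j-1}$ and a table in $C^{b,s}_{n_j}$ that $A$ does not pass within $n_j^a$ steps.
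Let $c$ equal this table at length $n_j$, and let $c$ be zero at all unused lengths.
Each table has fewer than $2n_j$ entries, which gives the bound on decision trees.

Fix a real $a_0\ge2$.
We first show $\sigma_c(a_0)\ge\sigma(a_0)$.
Let $s$ be rational with $0<s<\sigma(a_0)$.
By right-continuity there are rationals $a,b$ with $a_0<a<b$ and $s<\sigma(b)$.
For every learner $A$, the tuple $(a,b,s,A)$ occurs infinitely often.
So $c$ is not learnable in time $n^{a'}$ from $n^{s'}$ samples for any $a'<a$ and $s'<s$.
Hence $\sigma_c(a_0)\ge s$.

For the reverse inequality, let $\beta>a_0$ be rational.
Draw $\lceil\ln(2/\delta)/\eps\rceil$ samples, and output zero if none is positive.
Otherwise read $p,d,t$ from a positive sample.
If $t\le\lceil n^\beta\rceil$, proceed as in Theorem~\ref{thm:hierarchy}(i).
If not, memorize as in Theorem~\ref{thm:hierarchy}(ii).
In the latter case the table comes from a tuple with $b>\beta$, so $s<\sigma(b)\le\sigma(a_0)$ and $d<2n^{\sigma(a_0)}\le2n$.
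In either case we use $O(n^{\sigma(a_0)})$ samples and $\tO(n^\beta+n^2)=\tO(n^\beta)$ steps.
Since $\beta$ can be arbitrarily close to $a_0$, we get $\sigma_c(a_0)\le\sigma(a_0)$.

Finally, whether a program defines a given table, and whether a learner passes it within a given number of steps, can be decided by enumerating finitely many sequences of coins and samples.
If the tuples can be listed effectively, we can therefore find each table by search.
To compute $c(x)$, carry out the construction until $n_j\ge|x|$.
\end{proof}

\section{Conclusion}

The waste of samples that Soloveichik found for computable learners already occurs between any two polynomial time bounds.
Lowering the time exponent by an arbitrarily small amount can raise the sample complexity from a constant to a power of $n$.
The tradeoff curve gives one answer to his question about comparing universal learners.
It has an optimal learner at each time budget, and below height $1/\kappa$ it takes every shape that its definition permits.

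The results have several limits.
The lower bounds hold at infinitely many lengths, and we do not know how to obtain them at all large lengths.
The constant $\kappa$ comes from a case distinction, and we can show that it equals $1$ only if $\PSPACE\ne\BPP$.
The lower bounds concern uniform algorithms.
Extending Theorem~\ref{thm:hierarchy} to circuit families would show that promise-$\BPP$ has no circuits of fixed polynomial size, since such circuits could replace the runs of $p$ in part (i).

Exact curves above height one remain open, because the training labels then no longer fit inside a single example.
Our classes are also built for the purpose, as is usual in hierarchy theorems.
It would be valuable to find an unconditional tradeoff for a class that arises in practice.

\end{document}
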